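# Logarithmically Many Policies Suffice for a Fixed Number of Obstacles on Reversible Stochastic Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

When an environment is revealed only shortly before execution, a few policies can be prepared in advance and the best one selected later. Experiments on uncertain Markov decision processes suggest that very few are needed. We prove such a statement for goal-reaching problems with a fixed start and goal. Each environment damages at most $f$ of the $n$ states of a known stochastic map, without creating new moves. We assume that the map is reversible: each move can be made and undone almost surely, and any $f$ states interfere with only boundedly many of these maneuvers. The Disaster Rescue and Frozen Lake motion models satisfy this with arbitrary walls. For fixed $f$, reversibility constant and number of actions, $O(\log n)$ deterministic memoryless policies attain the exact optimal goal probability in every environment. Their discounted regret is $O(\tau n(1-\gamma))$ if maneuvers take expected time at most $\tau$ and positive transition probabilities are bounded below. The hidden constants are large. The logarithm is necessary, and irreversible maps can require $\Omega(n)$ policies for two obstacles. For deterministic planar maps with $f$ closed roads, $O((1+n(1-\gamma)/\varepsilon)^f\log n)$ policies achieve regret $\varepsilon$, which is tight up to the logarithm over an explicit range of horizons.

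## 1 Introduction

A plan often has to be written, checked and rehearsed before its environment is known. An uncertain Markov decision process (UMDP) describes this situation by a finite set of candidate MDPs. If the true MDP becomes known just before execution, one can prepare $k$ policies and then pick among them. The loss against a policy tailored to the true MDP is the *regret*.

Lutz et al. (2026) formulate this as $k$-adaptable policy synthesis. They prove it NP-hard, solve it by branch-and-bound, and observe that a few policies often bring the regret close to zero. Andriushchenko et al. (2024) cover 94 million MDPs with 246 policies, and conjecture informally that small sets often suffice. Both papers are motivated by navigation among obstacles of unknown position.

**Example 1 (Disaster Rescue, after Lutz et al.).** A team must cross a district of $n$ cells whose buildings are known. Its movements are noisy. After a disaster, up to $f$ cells are blocked or dangerous, and a survey locates them before the team sets out. There are about $n^f$ placements, each with many degrees of severity. How many plans must the team rehearse?

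There are two reasons to expect a large number. A single obstacle can change the best route across the whole map. Moreover, a noisy agent that must pass close to a hazard has to take exactly the right actions there, and the hazard could be anywhere.

We show that $O(\log n)$ policies nevertheless suffice for fixed $f$, provided that the map is reversible in the sense of Section 4. In every layout, one of them reaches the goal with exactly the optimal probability. They can be sampled without looking at the obstacle positions. Their discounted regret vanishes as the discount factor $\gamma$ tends to one.

The result concerns a reward for reaching the goal, and does not cover general rewards or changes to the dynamics of the whole map. Its constant is far too large to predict the small values of $k$ seen in experiments. What it determines is the growth of $k$ with the map and with the number of environments.

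Our contributions are: (i) a logarithmic bound for reversible stochastic maps; (ii) a sampling algorithm that attains it; and (iii) lower bounds, together with a nearly tight tradeoff between set size, horizon and regret on deterministic planar maps.

## 2 Related Work

Our question comes from planning under model uncertainty, and several of our tools come from fault-tolerant graph algorithms.

**Policy Sets for Uncertain MDPs.** Lutz et al. (2026) optimize a set of prescribed size, and Engelen et al. (2026) classify the complexity of certifying and synthesizing such sets. Andriushchenko et al. (2024) split a family of MDPs until a stochastic game yields a common policy for each part. We borrow the idea of extracting a memoryless policy from a game. In contrast to these works, we bound in advance how many policies are needed.

**Finite Adaptability.** Preparing finitely many solutions is studied in robust optimization (Bertsimas and Caramanis 2010), and Kurtz (2024) bounds how many are needed. Those bounds concern the worst-case objective value. We compete with the optimum of each environment separately.

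**Paths Under Failures.** A replacement path covering is a family of subgraphs that preserves shortest paths of at most $L$ edges under $f$ failures (Weimann and Yuster 2013; Karthik and Parter 2021; Bilò et al. 2026). For fixed $f$, its size grows like $L^f$. Pritchard and Thurimella (2011) detect cuts by sampling the cycle space, and Dory and Parter (2021) use this for fault-tolerant labels. Long, Pettie and Saranurak (2026) use the light cycle bases of Rizzi (2009) for the same purpose. Our basic random step is cycle-space sampling, of which Theorem 2(a) is a short consequence. The main work lies in passing from paths to optimal control of a stochastic system.

## 3 Preliminaries

**Maps.** A *map* consists of a set $S$ of $n$ states, a finite action set $A$, a transition kernel $T_0$, a start $s_0$ and a goal $g\ne s_0$. Its undirected graph $G$ joins two distinct states if some action can lead from one to the other. We assume that $G$ is connected and write $\Delta$ for its maximum degree.

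**Layouts.** Let $\bot$ be an additional failure state, and let $f\ge1$. An *$f$-obstacle layout* is an MDP $M$ whose kernel $T_M$ equals $T_0$ outside a set $F$ of at most $f$ states, and which satisfies

$$\operatorname{supp}T_M(\cdot\mid u,a)\subseteq\operatorname{supp}T_0(\cdot\mid u,a)\cup\{u,\bot\}\qquad(u\in F,\ a\in A).\tag{1}$$

Thus an obstacle may block moves, delay the agent, change slip probabilities, or end the mission with any probability. A *hole* is a state from which every action leads to $\bot$. A blocked cell alters the moves of its neighbors, so it counts as up to $\Delta$ states. An episode starts in $s_0$ and ends in $g$ or $\bot$. Entering $g$ gives reward 1, and all other rewards are 0.

**Policies and Regret.** Prepared policies are deterministic and memoryless. We write $V(M,\pi)$ for the discounted value, $V^\star(M)$ for its optimum, and $\operatorname{reg}(M,\pi)=V^\star(M)-V(M,\pi)$. Let $P_M(u)$ be the maximum probability of reaching $g$ from $u$, over all policies, including those with memory or randomization. One deterministic memoryless policy attains it from all states (Baier and Katoen 2008, Section 10.6). A policy is *goal-optimal* for $M$ if it reaches $g$ from $s_0$ with probability $P_M(s_0)$. A layout is *solvable* if $P_M(s_0)>0$.

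**Even Subgraphs.** We identify edge sets with vectors over $\mathbb F_2$. The edge sets in which all degrees are even form the *cycle space*. A linear image of a uniform vector is uniform on its range, which gives the following fact.

**Fact 1.** Let $J$ be uniform in an affine space of edge sets that contains $Q$. Then $J$ agrees with $Q$ on any $r$ given edges with probability at least $2^{-r}$.

## 4 Small Policy Sets on Reversible Maps

> **Problem 1 (Policy-Set Size).** Given a finite UMDP $\mathcal M$ of $f$-obstacle layouts of one map, find a small set $\Pi$ that contains a goal-optimal policy for every $M\in\mathcal M$, and bound $\max_{M\in\mathcal M}\min_{\pi\in\Pi}\operatorname{reg}(M,\pi)$.

The answer depends on whether the agent can safely correct an unwanted move.

A *maneuver* from $u$ to $v$ is a set of states $W\ni u,v$ with an action $\alpha(w)$ for each $w\in W\setminus\{v\}$. We require that, under $T_0$ and these actions, no transition leaves $W$, every state of $W$ is reachable from $u$, and $v$ is reached almost surely from every state of $W$. Here $g$ is treated as an ordinary state.

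A *maneuver system* provides a maneuver for both directions of every edge of $G$. A set $F$ *hits* an edge if it meets the set $W$ of one of these two maneuvers.

**Definition 1.** A map is *$(f,b)$-reversible* if it has a list of at most $b$ maneuver systems such that every set of at most $f$ states hits at most $b$ edges in some system of the list. The *maneuver time* $\tau$ is the largest expected time to finish a listed maneuver from one of its states.

**Proposition 1 (Reversible Maps).** *The following connected maps are $(f,b)$-reversible. The grids may have arbitrary walls, and a move into a wall has no effect.*

1. *Road maps, in which the agent moves deterministically along the edges of an undirected graph: $b=f\Delta$ and $\tau=1$.*
2. *Disaster Rescue grids, in which each of eight compass moves succeeds with probability $0.8$ and otherwise deviates by $45^\circ$: $b=72f$ and $\tau\le5/4$.*
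3. *Frozen Lake grids, in which each of four moves goes forward or to either side, each with positive probability, but never backward: $b=64f^3$. If these probabilities are all $1/3$, then $\tau\le16n^2$.*

*Proof sketch.* In the first two cases, aiming at the target keeps the agent next to it. In the third, maneuvers stay on a periodic network of streets and in the block that contains their own edge. Appendix A gives the details. ∎

**Theorem 1 (Logarithmic Policy Sets).** *Let $\mathcal M$ be a finite set of $f$-obstacle layouts of an $(f,b)$-reversible map. Let $p$ be the smallest positive transition probability in the map and the layouts. There is a set $\Pi$ of*

$$2^{O(b^2\Delta^2)}\,|A|^{O(b)}\,\log n$$

*deterministic memoryless policies such that, for every $M\in\mathcal M$, some $\pi\in\Pi$ is goal-optimal and satisfies*

$$\operatorname{reg}(M,\pi)\le20\,b\,p^{-2b}\,\tau\,n\,(1-\gamma)\qquad\text{for all }\gamma\in(0,1).\tag{2}$$

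*For fixed $b$, $|A|$ and $p$, and given the maneuver systems, a randomized algorithm outputs such a set with probability at least $1/2$, in time polynomial in $\tau$ and the size of the map.*

The bound on $|\Pi|$ does not depend on $|\mathcal M|$, $p$, $\tau$ or $\gamma$. The algorithm does not seek the best set of a prescribed size, so it is consistent with the NP-hardness of that problem.

## 5 Algorithm for Sampling Policies

We construct one distribution over policies that serves any given layout with probability bounded below independently of $n$. The set $\Pi$ consists of independent draws.

> **Algorithm 1: SamplePolicy**
> 1. Choose one of the maneuver systems uniformly.
> 2. **GrowTree:** draw a tree of routes directed toward $g$.
> 3. **MarkStates:** guess which tree states lie near obstacles, and guess their actions.
> 4. **SolveGame:** combine routes, guesses and maneuvers into a memoryless policy.

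### 5.1 Components

**GrowTree.** Let $m=2b\Delta+1$, and let $G^+$ be $G$ with an auxiliary edge between $g$ and $s_0$. Start from the tree with vertex set $X=\{g\}$. Draw $t$ uniformly from $\{0,\dots,m\}$ and perform $t$ rounds of the following steps.

1. Form a multigraph $G'$ from $G^+$ by doubling every edge, contracting $X$ to a *root*, and deleting loops.
2. Draw a uniform element of the cycle space of $G'$. Split it into edge-disjoint simple cycles, allowing cycles of length two.
3. Take the cycles through the root one at a time and orient each by a fair coin. Every vertex of the cycle that is not yet in $X$ joins $X$, with its outgoing arc on the cycle as its tree arc.

The result is a tree directed toward $g$. If it uses the auxiliary edge or misses $s_0$, Algorithm 1 returns an arbitrary policy. Otherwise, write $\operatorname{next}(x)$ for the parent of $x$. Let $D(y)$ be the set of states whose tree path to $g$ contains $y$, including $y$ itself.

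**MarkStates.** Each $x\in X\setminus\{g\}$ independently draws a fair coin and a uniform action $a_x$. It is a *candidate* if the coin shows heads and $T_0(\operatorname{next}(x)\mid x,a_x)>0$.

A candidate $x$ *feeds* a candidate $y$ if $x\notin D(y)$ and $x$ has a neighbor in $D(y)$. A slip at $x$ could then send the agent through $y$ again. Let $Y(y)$ consist of $y$ and all candidates that feed it directly or through a chain of candidates. We *mark* the candidate $y$ if $|Y(y)|\le2b$.

**SolveGame.** We use the following maneuvers:

- for each unmarked $x\in X\setminus\{g\}$, the maneuver from $x$ to $\operatorname{next}(x)$;
- for each marked $x$ and each $v\notin X$ with $T_0(v\mid x,a_x)>0$, the maneuver from $v$ back to $x$.

Let $R$ be the union of $X$ and the states of these maneuvers. Each state of $R\setminus\{g\}$ receives one or more *options*. An option $o$ consists of an action and an operator $E_o$ on functions $h:R\to\mathbb R$.

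- Each used maneuver gives a *plain* option at every state $w\neq g$ where it prescribes an action. Its action is $\alpha(w)$, and $E_oh=\sum_vT_0(v\mid w,\alpha(w))h(v)$.
- Each marked $x$ has a *guarded* option. Its action is $a_x$, and
$$E_oh=p\,h(\operatorname{next}(x))+(1-p)\max\{h(v):v=x\text{ or }T_0(v\mid x,a_x)>0\}.$$

Starting from $h_0=0$, compute $h_{j+1}(u)=1+\min_{o\text{ at }u}E_oh_j$, keeping $h_j(g)=0$. Stop at the first $j$ for which $h_{j+1}\le h_j+1/2$ everywhere, and put $h=h_j$. The policy plays the action of a minimizing option on $R\setminus\{g\}$ and is arbitrary elsewhere. The chosen option at $u$ satisfies

$$E_oh\le h(u)-\tfrac12.\tag{3}$$

### 5.2 Correctness

*Proof outline for Theorem 1.* By reversibility, $P_M$ changes across at most $b$ edges. Only at their endpoints can an action lose goal probability. With constant probability, the random tree has the right arcs around these states, whatever it does elsewhere, and their actions are guessed correctly. The many remaining guesses lose no goal probability, and the marking rule limits the delay they cause. Inequality (3) then holds in the true layout and forces the episode to end. A union bound over polynomially many types of layout finishes the proof, which is given in Appendix B. ∎

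## 6 Tightness

We examine the bound on road maps, where a layout *closes* at most $f$ edges and an attempt to cross a closed edge has no effect.

**Theorem 2 (Road Maps).** *Let $\mathcal M$ consist of $N$ layouts of a road map, each closing at most $f$ edges. Let $\Lambda$ be the total size of the elements of some basis of the cycle space.*

*(a) Some set of at most $\lceil2^f\ln(2N)\rceil$ policies contains a goal-optimal policy for every layout.*

*(b) For every $\varepsilon>0$, worst-case regret at most $\varepsilon$ is achieved by a set of size at most*

$$\left\lceil2(f+1)\left(2+\frac{4f\Lambda(1-\gamma)}{\varepsilon}\right)^{f}\ln(2N)\right\rceil.$$

The bounded faces of a planar map give $\Lambda\le6n$. Every graph with edge set $E$ has a basis with $\Lambda=O(|E|\log n)$ (Rizzi 2009).

**Theorem 3 (Lower Bounds).**

*(a) For $d\ge f\ge2$, there is a planar road map with $3d+1$ states and degree at most 4 on which $2^{f-2}\log_2(d-f+2)$ policies are needed to reach the goal in all solvable layouts with $f$ closed edges. The same holds for $f$ holes.*

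*(b) Let $H=1/(1-\gamma)$. Suppose that $1/H\le\varepsilon\le1/(36f)$ and $20f\varepsilon H\le n\le2\varepsilon H^2$. There is a planar road map with at most $n$ states and degree at most 4 on which regret $\varepsilon$ against $f$ closed edges requires $\big(n(1-\gamma)/(22f\varepsilon)\big)^f$ policies.*

*(c) For even $n\ge6$, there is a strongly connected deterministic map with $n$ states and degree at most 3 on which $n/2-2$ policies are needed to reach the goal in all solvable layouts with two holes.*

The proofs are in Appendices C and D. They support three conclusions.

**C1: The Logarithm Is Necessary.** Theorem 3(a) matches the dependence on $n$ in Theorem 1. It also shows that some exponential dependence on $f$ is unavoidable.

**C2: Longer Horizons Need Fewer Policies.** For fixed $f$ and in the range of Theorem 3(b), the worst-case set size on planar road maps is $(n(1-\gamma)/\varepsilon)^f$ up to a factor $O(\log n)$. In particular, the term $n(1-\gamma)$ in (2) can be improved by at most a logarithmic factor.

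**C3: The Assumptions Cannot Simply Be Dropped.** By Theorem 3(c), strong connectivity is no substitute for reversibility. Condition (1) also matters. If an obstacle could swap "left" and "right" at one interior cell of a corridor, each such cell would need its own policy.

## 7 Conclusion and Outlook

On reversible maps with a fixed number of obstacles, logarithmically many prepared policies reach the goal as reliably as a policy tailored to each layout. Irreversible moves or stronger discounting can each raise the required number to a polynomial.

Several questions remain open. The constant in Theorem 1 is much larger than the lower bound. We do not know whether the result extends to an unknown start, or approximately to noise that can push the agent in every direction. A stochastic version of the tradeoff in Theorem 2(b) would give guarantees at shorter horizons.

## A Proof of Proposition 1

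In each construction, we finally discard the states of $W$ that are unreachable from $u$.

**Road maps.** Take $W=\{u,v\}$. A state hits only its incident edges.

**Disaster Rescue.** Let $W$ be the free cells of the $3\times3$ square centered at $v$, and always aim at $v$. From offset $(1,0)$, the outcomes are $(0,0)$ and $(0,\pm1)$. From $(1,1)$, they are $(0,0)$, $(0,1)$ and $(1,0)$. The other offsets are symmetric. Staying in place or being clipped at the border also keeps the agent in $W$.

Each step finishes with probability at least $0.8$, so $\tau\le5/4$. A state lies in nine such squares, and each center has at most eight edges.

**Frozen Lake.** We define one system for each $i\in\{0,\dots,2f\}$. A cell is a *street cell* if one of its coordinates is $2i$ or $2i+1$ modulo $4f+2$. The other cells form square *blocks* of side $4f$. For an edge $uv$, remove all blocks that contain neither $u$ nor $v$. Let $W$ be the component of $u$ and $v$ among the remaining free cells.

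Streets have width two, so each $w\in W$ has at most one removed neighbor. If it has one, the action pointing away from that neighbor stays in $W$ and reaches each neighbor in $W$ with positive probability. If it has none, every action stays in $W$. Hence $v$ can be reached almost surely within $W$. Take a policy that does so in minimum expected time.

The at most $2f$ coordinates of the cells of $F$ exclude at most $2f$ values of $i$. For a remaining value, $F$ contains no street cell. It then hits only edges with an endpoint in one of at most $f$ blocks, and there are at most $4f(4f)^2=64f^3$ such edges.

If all probabilities are $1/3$, choosing uniformly among the actions that stay in $W$ gives a simple random walk on $W$, with expected holding times at most 4. A simple random walk on a connected graph with at most $n$ vertices and $2n$ edges has hitting times at most $4n^2$. Thus $\tau\le16n^2$. ∎

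## B Proof of Theorem 1

We first analyze the components of the algorithm without reference to a layout. We then identify a draw that is good for a given layout.

### B.1 Properties of the Components

**Lemma 1 (GrowTree).** *Let $E^\star$ be a set of at most $m$ edges of $G^+$, and let $\mathcal T^\star$ be a spanning tree of $G^+$ directed toward $g$. With probability at least $2^{-2m^2-2m}$, the sampled tree satisfies both of the following:*

*(i) each of its arcs along an edge of $E^\star$ is an arc of $\mathcal T^\star$;*

*(ii) no edge of $E^\star$ has exactly one endpoint in $X$.*

*Proof.* Property (i) holds initially. Suppose that it holds before some round, while (ii) fails for an edge $x'x$ with $x'\in X$ and $x\notin X$. We show that, with probability at least $2^{-2m-1}$, the round preserves (i) and adds $x$ to $X$.

Call an edge of $G'$ *special* if it is a copy of an edge of $E^\star$. Call the components left after deleting the special edges *zones*. Let $K_0$ be the zone of the root, and let $e_0$ be the second copy of $x'x$.

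Follow $\mathcal T^\star$ from $x$, using first copies, until it enters $K_0$. The special arcs on this path form a walk on zones. Erasing the loops of this walk leaves arcs $e_1,\dots,e_j$ of $\mathcal T^\star$ that lead through distinct zones $K_1,\dots,K_j,K_0$, with $x\in K_1$. If $x\in K_0$, take $j=0$. Joining $e_0,\dots,e_j$ by paths of non-special edges inside the zones gives a cycle of $G'$ with exactly these special edges.

There are at most $2m$ special edges. By Fact 1, the special edges of the sampled even subgraph are therefore exactly $e_0,\dots,e_j$ with probability at least $2^{-2m}$. Assume this, and let $Q$ be the cycle of its decomposition that contains $e_0$. Then $Q$ passes through the root, and with probability $1/2$ it traverses $e_0$ toward $x$.

For $1\le i\le j$, the only sampled edges with exactly one endpoint in $K_i$ are $e_{i-1}$ and $e_i$. By induction, $Q$ enters $K_i$ through $e_{i-1}$ and leaves through $e_i$. It thus traverses each of $e_1,\dots,e_j$ in the direction of $\mathcal T^\star$. The edge $e_0$ leaves the root and does not become a tree arc. No other cycle has a special edge. Hence (i) is preserved and $x$ joins $X$.

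Each such round puts both endpoints of another edge of $E^\star$ into $X$. With probability at least $2^{-(2m+1)m}$, both properties therefore hold after some number of rounds between $0$ and $m$. The independent draw $t$ equals the first such number with probability $1/(m+1)\ge2^{-m}$. ∎

**Lemma 2 (SolveGame).** *Whenever SolveGame is run, $0\le h_j\le B:=10\,b\,p^{-2b}\tau n$ for all $j$, and the iteration stops within $2nB+1$ steps.*

*Proof.* Consider a game on $R$ in which a controller chooses options. A plain option moves according to $T_0$. A guarded option at $x$ *succeeds* with probability $p$ and then moves to $\operatorname{next}(x)$. Otherwise, an adversary chooses $x$ or a state in the support of $T_0(\cdot\mid x,a_x)$. By backward induction, $h_j$ is the minimax expected time to reach $g$, truncated at $j$. It suffices to give a controller, possibly with memory, whose expected time is at most $B$ against every adversary.

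The controller first finishes a maneuver if this is needed to reach $X$. It then works in *phases*, each of which starts and ends in $X$.

- At an unmarked $x$, it performs the entire maneuver to $\operatorname{next}(x)$.
- At a marked $x$, it plays the guarded option. If the outcome lies outside $X$, it performs the entire maneuver back to $x$.

Given the past, each phase takes expected time at most $\tau+1$.

Put $z=2b$. Fix a marked $y$ and let $Y=Y(y)$. Every $y'\in Y$ is marked, since $Y(y')\subseteq Y$. For $x\in X$, define

$$\Phi(x)=|\{y'\in Y:x\in D(y')\}|\le z.$$

A move from $x$ to $\operatorname{next}(x)$ never increases $\Phi$, and it decreases $\Phi$ by one if $x\in Y$. A phase at a marked $x\notin Y$ cannot increase $\Phi$ either, because $x$ would then feed a member of $Y$. So only unsuccessful phases at states of $Y$ increase $\Phi$.

A phase at a state of $Y$ requires $\Phi\ge1$. Divide these phases, in order, into groups of $z$. Each group contains no failure with conditional probability at least $p^z$, and such a group is the last one. The expected number of phases at $y$ is therefore at most $zp^{-z}$.

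Between two phases at an unmarked state, there is a phase at its nearest marked ancestor. If it has no marked ancestor, it has at most one phase. Every state thus has at most $1+zp^{-z}\le2zp^{-z}$ phases in expectation. The total expected time is at most $\tau+(\tau+1)\cdot2nzp^{-z}\le B$, since $\tau\ge1$.

Finally, $h_j$ is nondecreasing in $j$ and $\sum_uh_j(u)\le nB$. Every step that does not stop raises this sum by more than $1/2$. ∎

### B.2 Structure of a Layout

Fix a layout $M$ with altered set $F$, and a maneuver system in which $F$ hits at most $b$ edges. Write $P=P_M$, with $P(\bot)=0$. Let $\pi^\star$ attain $P$ from every state.

Let $C$ be the set of endpoints of hit edges, and call its members *critical*. Then $|C|\le2b$. Also $F\subseteq C$, since a state of $F$ hits its incident edges. Let $E^\star$ consist of the auxiliary edge and all edges incident to $C$, so that $|E^\star|\le m$.

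As usual, an action $a$ is *conserving* at $u\ne g$ if $\sum_vT_M(v\mid u,a)P(v)=P(u)$. The left side never exceeds $P(u)$, and the actions of $\pi^\star$ are conserving.

**Lemma 3 (Conserving Actions).** *All actions prescribed at states other than $g$ by the maneuvers of an unhit edge are conserving. So are all actions at a non-critical state other than $g$.*

*Proof.* Let $(W,\alpha)$ lead from $u$ to $v$, where $uv$ is not hit. The kernels $T_M$ and $T_0$ agree on $W$, so from any $w\in W$ the maneuver reaches $v$ or $g$ almost surely. Hence $P\ge P(v)$ on $W$. The opposite maneuver then gives $P(u)=P(v)$.

Suppose that $P(w)=P(v)$ for some $w\in W\setminus\{v,g\}$. The successors of $w$ under $\alpha$ have values at least $P(v)$, and their average is at most $P(v)$. So they all have value $P(v)$. Since all of $W$ is reachable from $u$, this equality spreads either to all of $W$ or to $g$. In the latter case $P(v)=1$, and again $P$ is constant on $W$. This proves the first claim.

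A non-critical state lies outside $F$ and has only unhit edges. All its possible successors therefore have the same value as it does. ∎

**Lemma 4 (Target Tree).** *There are a spanning tree $\mathcal T^\star$ of $G$ directed toward $g$, and actions $a^\star_u$ for $u\in C\setminus\{g\}$, with the following properties.*

*(a) At most one arc of $\mathcal T^\star$ leaves each component of $G-C$, and none leaves a component containing $g$.*

*(b) Under $T_0$, the action $a^\star_u$ can lead to the parent of $u$ in $\mathcal T^\star$. If $P(u)>0$, then $a^\star_u=\pi^\star(u)$ and the same holds under $T_M$.*

*Proof.* Define a digraph on $S$ as follows.

- A non-critical state has arcs to all its neighbors.
- A critical $u\ne g$ with $P(u)>0$ has arcs to its successors in $S\setminus\{u\}$ under $\pi^\star$ in $M$.
- A critical $u$ with $P(u)=0$ has arcs to its successors in $S\setminus\{u\}$ under all actions in $T_0$.

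Every state can reach $g$ in this digraph. A state of positive value follows a path of $\pi^\star$ to $g$, along which all values are positive. A state of value zero follows a $T_0$-path toward $g$ until it meets a state of positive value. Such a path exists because $G$ is connected and has maneuvers in both directions.

The components of $G-C$ are strongly connected in the digraph. Contract them and take a spanning tree directed toward the node containing $g$. Expand each component into a tree directed toward the tail of its outgoing arc, or toward $g$. This gives (a). Property (b) follows from the choice of arcs and from (1). ∎

### B.3 Good Draws

Call a run of Algorithm 1 *good* for $M$ if:

1. it chooses the maneuver system fixed above;
2. its tree satisfies (i) and (ii) of Lemma 1 for $E^\star$ and $\mathcal T^\star$;
3. every critical $u\in X\setminus\{g\}$ draws heads and the action $a_u^\star$, and every non-critical neighbor of $C$ in $X\setminus\{g\}$ draws tails.

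By Lemma 1, a run is good with probability at least

$$q=b^{-1}\,2^{-2m^2-2m}\,2^{-2b(\Delta+1)}\,|A|^{-2b}.$$

**Lemma 5 (Correctness of SamplePolicy).** *A run that is good for $M$ returns a policy $\pi$ that is goal-optimal for $M$ and satisfies (2).*

*Proof.* By (i), the tree does not use the auxiliary edge. By (ii), it contains $s_0$.

*Every critical $y\in X\setminus\{g\}$ is marked.* Its tree arc belongs to $\mathcal T^\star$, so Lemma 4(b) makes it a candidate. Suppose that a non-critical candidate $x$ feeds $y$ through a neighbor $x'\in D(y)$. Since $x$ drew heads, it has no critical neighbor. Thus $x$ and $x'$ lie in the same component $K$ of $G-C$.

Every tree arc that leaves $K$ lies along $E^\star$ and so belongs to $\mathcal T^\star$. By Lemma 4(a), the tree paths from $x$ and $x'$ either both stay in $K$ or leave it through the same arc. They therefore contain the same critical states. This gives $x\in D(y)$, a contradiction. So only critical candidates feed critical candidates, and $|Y(y)|\le|C|\le2b$.

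*Every used maneuver belongs to an unhit edge.* An unmarked state of $X\setminus\{g\}$ is non-critical, so its edges are not hit. A return maneuver belongs to an edge with exactly one endpoint in $X$. By (ii), that edge is not in $E^\star$ and so is not hit.

*Options are valid in $M$.* Set $h(\bot)=0$. We claim that every option $o$, with action $a$, at a state $u\in R\setminus\{g\}$ with $P(u)>0$ is conserving, leads into $R\cup\{\bot\}$, and satisfies

$$\sum_vT_M(v\mid u,a)h(v)\le E_oh.\tag{4}$$

A plain option is conserving by Lemma 3. Its state lies outside $F$, so it stays in its maneuver and (4) is an equality.

A guarded option is conserving by Lemma 3 if $u$ is non-critical, and because $a=\pi^\star(u)$ otherwise. In both cases $T_M(\operatorname{next}(u)\mid u,a)$ is positive, and hence at least $p$. By (1), all remaining probability lies on $\bot$ or on the states in the maximum that defines $E_o$. These states belong to $R$, and (4) follows.

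*Conclusion.* Run $\pi$ in $M$ from $s_0$. Let $\theta$ be the first time at which the state is $g$ or has $P$-value zero. By (3) and (4), $h$ decreases by at least $1/2$ in expectation at each earlier step. Lemma 2 gives $\mathbb E\theta\le2h(s_0)\le2B$.

All actions before $\theta$ are conserving, so $P(s_{\min(t,\theta)})$ is a bounded martingale. Therefore $\Pr(s_\theta=g)=P(s_0)$, and $\pi$ is goal-optimal. Moreover,

$$V(M,\pi)=\mathbb E\big[\gamma^{\theta-1}\mathbf 1\{s_\theta=g\}\big]\ge P(s_0)-(1-\gamma)\,\mathbb E\theta.$$

Since $V^\star(M)\le P(s_0)$, the regret is at most $2B(1-\gamma)$, which is (2). ∎

*Proof of Theorem 1.* Whether a run is good depends on $M$ only through the chosen system, the set $C$, the arcs of $\mathcal T^\star$ along $E^\star$, and the actions $a^\star_u$. These data take at most

$$Z=b\,(n+1)^{2b}\,3^m\,|A|^{2b}$$

values. Perform $k=\lceil q^{-1}\ln(2Z)\rceil$ independent runs. The probability that some layout has no good run is at most $Z(1-q)^k\le1/2$. Since $m=2b\Delta+1$, this $k$ has the stated size, and Lemma 5 gives the guarantees.

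GrowTree and MarkStates take polynomial time. SolveGame performs at most $2nB+1$ iterations, and the bit length of its rational values grows linearly with the iteration count. This gives the running time. ∎

## C Proof of Theorem 2

Unsolvable layouts impose no requirement, so we ignore them. In this appendix, $F$ denotes the set of closed edges.

A *join* is an edge set whose vertices of odd degree are exactly $s_0$ and $g$. The joins form a coset of the cycle space. Each join contains a simple path from $s_0$ to $g$, which defines a policy. If a random join serves each layout with probability at least $q$, then a union bound shows that some $\lceil q^{-1}\ln(2N)\rceil$ joins serve all layouts.

**(a)** A solvable layout has a join that avoids $F$. By Fact 1, a uniform join avoids $F$ with probability at least $2^{-f}$.

**(b)** Put $\delta=\varepsilon/(1-\gamma)$ and $\beta=2+4f\Lambda/\delta$. Let $d_F$ be the distance from $s_0$ to $g$ in $G-F$. A path that avoids $F$ and has length at most $d_F+\delta$ has regret at most $\varepsilon$.

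Call a basis element *short* if it has at most $\delta/(2f)$ edges. The other elements $C_1,\dots,C_r$ satisfy $r\le2f\Lambda/\delta$, so $r+1\le\beta$.

*A short list of base paths.* Choose one shortest path for each layout, and order these paths by length. Let $U_F\subseteq\mathbb F_2^F$ be spanned by the restrictions of the short elements to $F$. Call a listed path $Q$ *repairable* for $F$ if $Q|_F\in U_F$. Let $Q_F$ be the first repairable path. The path chosen for $F$ is repairable, so $|Q_F|\le d_F$.

Let $\mathcal Q_j=\{Q_F:\dim U_F=j\}$. We show that $|\mathcal Q_j|\le\beta^{f-j}$, using a triangularity argument in the style of Frankl (1982).

Fix a join $J_0$. Each listed path $Q$ can be written uniquely as $J_0+\sum_ix_i(Q)C_i$ plus a sum of short elements. If $\dim U_F=j$, then repairability for $F$ amounts to at most $f-j$ affine equations in $x(Q)\in\mathbb F_2^r$. Its indicator is therefore a polynomial $\chi_F$ of degree at most $f-j$. This polynomial equals 1 at $Q_F$ and 0 at all earlier paths.

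Choose one such $F$ for each member of $\mathcal Q_j$. The evaluation matrix of the resulting polynomials on $\mathcal Q_j$ is triangular with unit diagonal, so they are linearly independent. There are at most $(r+1)^{f-j}$ monomials of degree at most $f-j$, which proves the bound.

*Random repair.* Draw $j$ uniformly from $\{0,\dots,f\}$ and $Q$ uniformly from $\mathcal Q_j$, using any path if this set is empty. Add each short element to $Q$ independently with probability $1/\beta$.

Fix $F$ with $\dim U_F=j$. We draw $j$ and $Q_F$ with probability at least $\beta^{j-f}/(f+1)$. Select $j$ short elements, called *pivots*, whose restrictions form a basis of $U_F$. The added non-pivots have expected total size at most $\Lambda/\beta\le\delta/4$. With probability at least $1/2$, their total size is at most $\delta/2$.

Whichever non-pivots are added, exactly one choice of pivots makes the resulting join avoid $F$. That choice has probability at least $\beta^{-j}$ and adds at most $\delta/2$ edges. Altogether, with probability at least $\beta^{-f}/(2(f+1))$, the join avoids $F$ and has at most $d_F+\delta$ edges. ∎

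## D Proof of Theorem 3

All three maps are deterministic. A policy follows the same trajectory in every layout until it meets an obstacle, after which it never reaches the goal. A successful trajectory is a simple path.

**(a)** Connect $s_0$ to $g$ by $d$ gadgets in series, each consisting of two parallel paths of length two. A simple path from $s_0$ to $g$ corresponds to a vector in $\{0,1\}^d$. Obstructing one branch in each of $f$ gadgets forces any chosen pattern on any $f$ coordinates. The prepared policies must therefore exhibit all these patterns, so their vectors form a family of the kind studied by Kleitman and Spencer (1973).

Fix one of the $2^{f-2}$ patterns on the first $f-2$ coordinates, and write the $r$ vectors with that pattern as the rows of a matrix. Its remaining $d-f+2$ columns must be pairwise distinct. Hence $r\ge\log_2(d-f+2)$. Summing over the patterns gives the bound.

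**(b)** Let $L=\lceil8\varepsilon H\rceil$ and $d=\lfloor(n-1)/(L+1)\rfloor$. The hypotheses give

$$8\varepsilon H\le L\le9\varepsilon H,\qquad fL\le H/4,\qquad \max\Big\{f,\frac{n}{22\varepsilon H}\Big\}\le d\le\frac H4.$$

Connect $s_0$ to $g$ by $d$ gadgets in series, each consisting of a direct edge and a detour of $L+1$ edges. This uses $d(L+1)+1\le n$ states. A layout closes $f$ direct edges, so its shortest path has length $d+fL$. A policy that does not take exactly the corresponding $f$ detours has regret at least

$$\gamma^{d+fL}(1-\gamma^L)\ge\frac12\cdot\frac LH\,\gamma^L\ge\frac12\cdot8\varepsilon\cdot\frac34>\varepsilon,$$

where we used $\gamma^t\ge1-t/H$. Each policy thus serves at most one of the $\binom df\ge(d/f)^f$ layouts.

**(c)** Let $d=n/2$. Take states $u_1,\dots,u_d,v_1,\dots,v_d$, with one-way moves $u_i\to u_{i+1}$, $v_i\to v_{i+1}$, $u_i\to v_i$ and $v_d\to u_1$. The start is $u_1$ and the goal is $v_d$.

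For $2\le i\le d-1$, layout $i$ has holes at $u_{i+1}$ and $v_{i-1}$. Its only successful path uses the move $u_i\to v_i$. No simple path from start to goal uses two such moves, so $d-2$ policies are needed. ∎
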